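\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Information Cost of Gaussian Process Level Set Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much information must be gained in order to estimate a level set of a Gaussian process on $[0,1]^D$, $D\ge2$, from $n$ noisy queries. The information gain of the multiscale algorithm of Shekhar and Javidi is shown to be of exact order $n^{(D-1)/(2\nu+D-1)}$ for Mat\'ern kernels with $\nu>1$, which settles their conjecture. It is of exact order $\log^Dn$ for analytic kernels. No equally accurate algorithm gains less, up to a constant factor. For the squared exponential kernel this cost exceeds that of learning the function on a hyperplane, by a factor $(\log\log n)^{D-1}$. As a consequence, every algorithm whose queries approach the contour at a polynomial rate is suboptimal by the same factor in squared loss. The optimal loss is identified, and it is attained by a design which spreads its queries much more widely. The main step is the construction of one hard contour, whose hardness is then transferred to the random one.
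\end{abstract}

\section{Introduction}

Let $f$ be a sample of a Gaussian process (GP) on $\X=[0,1]^D$, and suppose that a query at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. After $n$ adaptive queries, an algorithm reports an estimate $\hat S$ of $S_\tau=\{x\in\X:f(x)\ge\tau\}$ and incurs the loss
\[
\LL=\sup_{x\in\hat S\triangle S_\tau}|f(x)-\tau| ,\qquad \sup\emptyset=0 .
\]
Guarantees for this problem depend on the information gain $I_n$ of the queries, which is usually replaced by its maximum $\gamma_n$ over all designs. \citet{SJ} proposed instead to bound the gain of the points that their algorithm really visits. For Mat\'ern kernels with $\nu>1$ they obtained the exponent $(D^2+3D)/(4\nu+D^2+5D)$, and they conjectured that it could be lowered.

We find the limit of this approach. We also show that an algorithm with the least possible information gain need not have the least possible loss. Throughout, $D\ge2$, $d=D-1$, and $M=\{x\in\X:f(x)=\tau\}$ is the \emph{contour}.

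\subsection{Related Work}

\citet{Got} and \citet{Bog} bounded the loss in terms of $\gamma_n$, following \citet{Sri}. The estimates of $\gamma_n$ were improved by \citet{Vak} and \citet{Iw26}, and \citet{Jan} established the sharp orders. These are $n^{D/(2\nu+D)}$ for Mat\'ern kernels and $\log^{D+1}n/(\log\log n)^D$ for the squared exponential (SE) kernel. To our knowledge they are also the best available bounds on the gain of the multiscale algorithm. The closest analysis of a realized gain is that of \citet{Iw25}, who used the concentration of GP-UCB near a maximizer.

A reduction from dimension $D$ to $D-1$ is familiar in worst-case analyses of boundaries and level sets \citep{CN,Bac}. \citet{Zhe} obtained it for Mat\'ern RKHS balls by placing bumps along a contour. Those lower bounds concern the number of queries on a chosen family of functions. Ours concern a sample from the prior, and for analytic kernels no compactly supported bumps are available.

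On finite domains it is known that querying already classified points can help \citep{Soa,Mas}. We show that this happens for typical samples of the SE process. Finally, our main estimate is related in spirit to the bounds of \citet{CP} for polynomials on graphs of entire functions, although we do not use them.

\subsection{Contributions}

\begin{itemize}
\item We show that, for analytic kernels, the random contour has maximum information gain of order $\log^Dn$. For the SE kernel, the $\log\log n$ saving that holds on cubes and hyperplanes disappears (Theorem~\ref{thm:contour}).
\item We determine the information gain of the multiscale algorithm up to constants, and prove a matching lower bound for all algorithms of the same accuracy (Theorem~\ref{thm:info}).
\item For the SE kernel we determine the optimal loss up to constants. We prove that querying only ambiguous points cannot attain it, whatever estimator is used (Theorem~\ref{thm:loss}).
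\end{itemize}

\section{Preliminaries}

We take $f\sim GP(0,k)$ on $\R^D$, where $k(x,y)=\int e^{i\omega\cdot(x-y)}\hat k(\omega)\,d\omega$ for an even probability density $\hat k$. The reproducing kernel Hilbert space $H$ consists of the real functions $g(x)=\int e^{i\omega\cdot x}\hat g(\omega)\,d\omega$ with $\|g\|^2=\int|\hat g|^2/\hat k<\infty$. Put $\phi(x)=k(\cdot,x)$.

For queries $x_1,\dots,x_n$, define $T:H\to\R^n$ by $Tg=(g(x_t)/\sigma)_{t\le n}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T^*T$, so that $\lambda_1\le n/\sigma^2$, and let $\Sigma=(1+T^*T)^{-1}$. For any measurable, adaptive and possibly randomized algorithm, the posterior of $f$ is Gaussian with covariance $\langle\phi(x),\Sigma\phi(y)\rangle$. Write $\sigma_t^2(x)$ for the posterior variance after $t$ queries. Then
\[
I_n=\tfrac12\sum_j\log(1+\lambda_j)=\tfrac12\sum_t\log\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)\ \asymp\ J_n:=\sum_t\sigma_{t-1}^2(x_t).
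\]
For points $z_1,\dots,z_N$, let $v_j$ be the variance of $f(z_j)$ given the data and $f(z_1),\dots,f(z_{j-1})$. The posterior covariance has RKHS norm $(\|g\|^2+\|Tg\|^2)^{1/2}$, so
\begin{equation}\label{eq:var}
v_j=\sup\big\{g(z_j)^2:\ \|g\|^2+\|Tg\|^2\le1,\ g(z_i)=0\text{ for }i<j\big\}.
\end{equation}

\begin{definition}
Let $\mathcal C$ be the event $\min_\X f<\tau<\max_\X f$, which has positive probability. A claim holds \emph{with high probability} (w.h.p.) if, for every $\delta>0$, its constants can be chosen so that
\[
\Pr(\mathcal C\text{ occurs and the claim fails})\le\delta
\]
for all large $n$ and all algorithms in question. For claims indexed by an accuracy $\eps$ or $s$, we require this for all small accuracies and every $n$.
\end{definition}

The positive constants $c,C$ may change from line to line. They depend only on $k,D,\tau,\sigma,\delta$ and the parameters $b,\theta$ below. We use freely that an almost surely finite function of $f$ alone is at most $C$ w.h.p.

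\begin{definition}
A run is \emph{ambiguity-driven}, with constant $b$, if
\begin{equation}\label{eq:amb}
\max\{|f(x_t)-\tau|,\ \LL\}\le b\sqrt{\log n}\;\sigma_{t-1}(x_t)\qquad\text{for all }t\le n .
\end{equation}
\end{definition}

\section{Main Results}

Section~\ref{sec:ass} lists the kernels that we treat, and Section~\ref{sec:out} explains the plan. The results follow in Section~\ref{sec:res}, with complete proofs of the theorems in the appendix.

\subsection{Assumptions}\label{sec:ass}

The kernel satisfies one of the following conditions.
\begin{itemize}
\item[\textbf{K1}] (Analytic.) $\hat k\ge c$ near the origin, and $\int e^{c|\omega|}\hat k(\omega)\,d\omega<\infty$.
\item[\textbf{K2}] (Mat\'ern.) $\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-D}$ for some $\nu>1$.
\end{itemize}

\begin{remark}
Condition K1 covers the SE, rational quadratic and sinc kernels. Under either condition, $\phi$ is Lipschitz and $f$ is almost surely $C^1$. Under K1, $f$ is almost surely real analytic, and $\phi$ extends to a bounded holomorphic map on a complex strip around $\R^D$.
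\end{remark}

\begin{remark}
Under K1 there is an analytic function $\chi$, with $\chi(0)=1$ and $\frac12\le\chi\le1$ on $\X$, such that
\begin{equation}\label{eq:poly}
\|\chi P\|\le |P|_1\,e^{Cr\log r}\qquad\text{for every polynomial $P$ of degree at most $r$, }r\ge2 .
\end{equation}
Here $|P|_1$ is the sum of the absolute values of the coefficients. Indeed, let $\hat\chi$ be a probability density of small support which is a product of rescaled copies of the bump $e^{-1/(1-t^2)}$. Then \eqref{eq:poly} follows from the standard estimate $\|\partial^\alpha\hat\chi\|_\infty\le C^{|\alpha|+1}(\alpha!)^2$.
\end{remark}

\subsection{General Outline}\label{sec:out}

\begin{itemize}
\item An accurate algorithm must have small posterior variance along the contour.
\item Under the SE kernel and at polynomial accuracy, $f$ behaves on the cube like a polynomial of degree about $m_n:=\log n/\log\log n$. Such polynomials have about $m_n^d$ degrees of freedom on a hyperplane. We show that they have about $\log^dn$ on the random contour.
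\item Every accurate algorithm must learn these degrees of freedom, at a cost of about $\log n$ in information for each. An ambiguity-driven run learns little else.
\item Queries on the contour also pay for each degree of freedom in variance. A design that covers the whole cube, with most of its weight within $1/m_n$ of the contour, pays for only $m_n^d$.
\end{itemize}

\subsection{Information gain of level set algorithms}\label{sec:res}

We first recall Algorithm~1 of \citet{SJ}. It keeps a list of active cells from a tree whose cells at depth $h$ have diameter $O(\rho^h)$. A cell of depth $h$ and centre $x$ carries an interval $[\bar l,\bar u]$ of length at most $2\beta_n\sigma_{t-1}(x)+2V_h$. With probability at least $1-2\delta$, each interval contains all values of $f$ on its cell (their Appendix~A.1). Cells whose intervals lie on one side of $\tau$ are classified and retired. The algorithm selects the active cell that maximizes $\max\{\bar u-\tau,\tau-\bar l\}$. It queries the centre if $\beta_n\sigma_{t-1}(x)\ge V_h$ or $h>h_{\max}$, and splits the cell otherwise.

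We take $h_{\max}=\lceil\log n/(2\log(1/\rho))\rceil$, as their Appendix~A.2 requires. (Their main text has $\min\{\rho,1/2\}$ in place of $\rho$.) Their parameters then satisfy $\beta_n=O(\sqrt{\log n})$, and $V_h=O(\sqrt{\log n/n})$ for $h>h_{\max}$.

\begin{lemma}\label{lem:alg}
With probability at least $1-2\delta$, the run of the multiscale algorithm is ambiguity-driven, with $b$ independent of $n$.
\end{lemma}

\begin{proof}
When $x_t$ is queried, the selected interval contains $\tau$. By the selection rule, every unclassified point $x$ therefore satisfies $|f(x)-\tau|\le2\beta_n\sigma_{t-1}(x_t)+2V_h$. This includes $x_t$ and every point that is misclassified at the end. Finally, either $V_h\le\beta_n\sigma_{t-1}(x_t)$, or $h>h_{\max}$ and we use $\sigma_{t-1}^2\ge(1+n/\sigma^2)^{-1}$.
\end{proof}

The next lemma applies to every algorithm. Let $\Gamma$ be the boundary of $\hat S$ relative to $\X$.

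\begin{lemma}\label{lem:bd}
The following hold w.h.p.
\begin{itemize}
\item[(a)] For all $N\ge1$ and all $z_1,\dots,z_N\in\Gamma$, we have $\LL^2\ge c\log(N+1)\min_jv_j$.
\item[(b)] If $\LL\le c$, there are a coordinate direction and a cube $B\subset[0,1]^d$ of side $c$ such that every line in that direction over $B$ meets $\Gamma$.
\item[(c)] Under K1, $\dist(x,M)\le C|f(x)-\tau|$ on $\X$. If also $\LL\le c$, then $\dist(x,\Gamma)\le C(|f(x)-\tau|+\LL)$ on $\X$, and $\sup_M\sigma_n\le C\LL$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $f\ge\tau-\LL$ on $\hat S$ and $f\le\tau+\LL$ off it. Hence $|f-\tau|\le\LL$ on $\Gamma$, and every segment from $\{f>\tau+\LL\}$ to $\{f<\tau-\LL\}$ meets $\Gamma$.

(a) Condition on the data and on the randomness of the algorithm, which fixes $\Gamma$. Let $v_N^*$ be the supremum of $\min_jv_j$ over $\Gamma^N$. If it is positive, choose a tuple with $\min_jv_j\ge v_N^*/2$ and reveal the values $f(z_j)$ in order. A Gaussian variable gives most mass to the interval of a given length centred at its mean. So, with $\xi\sim N(0,1)$,
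\[
\Pr\big(\LL^2<c\,v_N^*\log(N+1)\big)\le\Pr\big(\xi^2\le2c\log(N+1)\big)^N .
\]
For $c\le1/2$ and large $N$, the right side is at most $\exp(-N^{1/3})$. By dominated convergence, its sum over $N\ge1$ tends to zero with $c$.

(b) Join two rational interior points at which $f-\tau$ has opposite signs by an axis-parallel path with rational interior corners. Almost surely $f\ne\tau$ at all rational points, so $f-\tau$ has opposite signs at the ends of some edge. We call such an edge a \emph{crossing segment}. By continuity, all its small translates join $\{f>\tau+c\}$ to $\{f<\tau-c\}$.

(c) Bulinskaya's lemma states that a $C^1$ random map from $\R^l$ to $\R^{l+1}$ with bounded one-point densities almost surely omits a given value \citep[Proposition~6.11]{AW}. Apply it to $f$ and its tangential gradient on every face of $\X$, including the interior. It shows that every $p\in M$ has a coordinate $j$ with $0<p_j<1$ and $\partial_jf(p)\ne0$.

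By compactness there is a random $\kappa\in(0,1)$ with the following property. If $|f(x)-\tau|\le\kappa$, then $x$ is the centre of an axis-parallel segment in $\X$, of half-length $\kappa$, along which the slope of $f$ is at least $\kappa$ in absolute value. If $|f(x)-\tau|+\LL<\kappa^2$, this segment meets $\Gamma$ within distance $(|f(x)-\tau|+\LL)/\kappa$ of $x$. Otherwise the distance bound is trivial, since $\Gamma\ne\emptyset$ by (b). The same argument applies to $M$. Finally, $\sigma_n=\|\Sigma^{1/2}\phi\|$ is $C$-Lipschitz, and it is at most $C\LL$ on $\Gamma$ by (a) with $N=1$.
\end{proof}

We can now state the central estimate.

\begin{theorem}\label{thm:contour}
Assume K1 and fix $\theta\in(0,1)$. W.h.p., every finite design with $\sup_M\sigma_n\le s$, even one chosen with knowledge of $f$, has at least $c\log^d(1/s)$ eigenvalues $\lambda_j\ge s^{-2+\theta}$.
\end{theorem}

\begin{proof}[Proof Outline]
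We bound from below the Gram determinant of $q^d$ Taylor coefficients of $\phi$ along the contour. A quadratic recursion produces one contour on which polynomials of degree $O(q^{d/D})$ generate all these coefficients. This degree is so low that the logarithm in \eqref{eq:poly} is harmless. After clearing denominators, the determinant is a homogeneous polynomial in the derivatives of $f$. The example supplies its leading coefficient in one Gaussian direction, so the determinant is rarely much smaller for the random $f$. See Appendix~\ref{app:contour}.
\end{proof}

To state the consequences for the information gain, put
\[
(R(\eps),\,G_n)=
\begin{cases}
\big(\log^D(1/\eps),\ \ \log^Dn\big)&\text{under K1},\\[2pt]
\big((\sqrt{\log(1/\eps)}/\eps)^{d/\nu},\ \ n^{d/(2\nu+d)}\big)&\text{under K2}.
\end{cases}
\]

\begin{theorem}\label{thm:info}
Under K1 or K2, the following hold w.h.p.
\begin{itemize}
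\item[(a)] For every algorithm and every budget, $\LL\le\eps$ implies $I_n\ge cR(\eps)$.
\item[(b)] If the run is ambiguity-driven, then $cG_n\le I_n\le CG_n$ and $\LL\le\eps_n:=C\sqrt{G_n\log n/n}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Outline]
Part (a) combines Lemma~\ref{lem:bd} with Theorem~\ref{thm:contour} under K1, and with a packing of $\Gamma$ under K2. For (b) we approximate $\phi(x)$ by a subspace, allowing an error proportional to $|f(x)-\tau|$. By \eqref{eq:amb}, the total cost of this error is a vanishing fraction of $I_n$ itself. See Appendix~\ref{app:info}.
\end{proof}

\noindent\textbf{Comparison with existing bounds:} For $D=2$ and $\nu=5/2$, the exponent of \citet{SJ} is $5/12$, that of $\gamma_n$ is $2/7$, and the true one is $1/6$. Since $R(\eps_n)\asymp G_n$, no algorithm reaches accuracy $\eps_n$ with a smaller order of information gain, however many queries it makes.

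\begin{remark}
Under K1, the maximum gain of $n$ queries restricted to $M$ is $\Theta(\log^Dn)$ w.h.p. The upper bound in Appendix~\ref{app:info} applies to all such designs. For the lower bound, repeatedly querying the point of $M$ with the largest variance gives $\sup_M\sigma_n^2\le J_n/n$, so Theorem~\ref{thm:contour} applies. On a coordinate slice of the cube, the SE kernel has maximum gain of order only $\log^Dn/(\log\log n)^d$.
\end{remark}

\subsubsection{The price of querying near the contour}

For the SE kernel, consider the following two-stage design. Put $m=\lceil6m_n\rceil$ and $x(u)=((1+\cos u_j)/2)_{j\le D}$, and take the nodes $u_a=2\pi a/(3m)$ for $a\in\{0,\dots,3m-1\}^D$. Let $F_m(t)=\sum_{|j|<m}(1-|j|/m)e^{ijt}$ be the Fej\'er kernel, and let
\[
K(u)=\prod_{j\le D}\frac{2F_{2m}(u_j)-F_m(u_j)}{3m}
\]
be the normalized de la Vall\'ee Poussin kernel.
\begin{enumerate}
\item Query each $x(u_a)$ exactly $\lfloor n/(2(3m)^D)\rfloor$ times, with average $\tilde y_a$. Set $w_a=(2+m|\tilde y_a-\tau|)^{-3/2}$ and $Z=\sum_aw_a$.
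\item Query $x(u_a)$ a further $n_a=\lfloor nw_a/(2Z)\rfloor$ times, with average $\bar y_a$ (zero if $n_a=0$).
\item Output $\hat S=\{\hat f\ge\tau\}$, where $\hat f(x(u))=\sum_a\bar y_aK(u-u_a)$ for $u\in[0,\pi]^D$.
\end{enumerate}

\begin{theorem}\label{thm:loss}
Assume K1 and fix $\theta\in(0,1)$. The following hold w.h.p.
\begin{itemize}
\item[(a)] Every algorithm has $\LL^2\ge c\,m_n^d\,(\log\log n)/n$.
\item[(b)] For the SE kernel, the two-stage design has $\LL^2\le C\,m_n^d\,(\log\log n)/n$.
\item[(c)] For every algorithm, if $\frac1n\sum_t(f(x_t)-\tau)^2\le n^{-\theta}$, then $\LL^2\ge c\,(\log n)^d\,(\log\log n)/n$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Outline]
For (a) we insert Lagrange polynomials of degree $cm_n$ into \eqref{eq:var}. For (b) we use the localization of $K$ at scale $1/m$. For (c) we move each query to the nearest point of $\Gamma$. This barely affects the $c\log^dn$ directions given by Theorem~\ref{thm:contour}, and an averaging argument then finds many points of $\Gamma$ with conditional variance at least $c\log^dn/n$. See Appendix~\ref{app:loss}.
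\end{proof}

The hypothesis of (c) holds whenever $|f(x_t)-\tau|\le b\sqrt{\log n}\,\sigma_{t-1}(x_t)$ for all $t$, because $J_n$ is then polylogarithmic. This covers the multiscale algorithm, and any rule that queries only where a valid confidence interval of this width contains $\tau$. For the SE kernel, all such rules lose a factor of at least $c(\log\log n)^d$ in squared loss, and no change of estimator can recover it.

\section{Conclusion and Future Work}

The multiscale algorithm gains the least information compatible with its accuracy guarantee, up to a constant factor. For the SE kernel it nevertheless has suboptimal loss, as does every method that concentrates on the contour at a polynomial rate.

These results are asymptotic, the separation grows slowly, and we have not tracked the dependence on $D$ or $\delta$. Under K1, our bounds on the squared loss of the multiscale algorithm itself still differ by a factor $\log^2n/\log\log n$. It also remains open whether any algorithm can combine the optimal SE loss with information gain $O(\log^Dn)$.

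\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:contour}}\label{app:contour}

Write $x=(x',x_D)$. Let $q\ge2$ be a power of two, and put $A=\{0,\dots,q-1\}^d$, $N=q^d$ and $W=4dqN$. No constant below depends on $q$.

\paragraph{Step 1: a determinant.}
Let $g$ be analytic near $0$ with $\partial_Dg(0)\ne0$. Its level set through $0$ is a graph $x_D=\psi(x')$. Let $\ell_a\in H$ be the coefficient of $x'^a$ in $\phi(x',\psi(x'))$, and define
\[
\mathcal G(g)=\det\big(\langle\ell_a,\ell_{a'}\rangle\big)_{a,a'\in A},\qquad \Delta(g)=(\partial_Dg(0))^W\,\mathcal G(g).
\]
We claim that $\Delta$ is a homogeneous polynomial of degree $W$ in finitely many derivatives $\partial^\alpha g(0)$ with $\alpha\ne0$.

Put $r_\alpha=-\partial^\alpha g(0)/(\alpha!\,\partial_Dg(0))$. Then $\psi=\sum r_\alpha x'^{\alpha'}\psi^{\alpha_D}$, where the sum is over $\alpha$ with $2|\alpha'|+\alpha_D\ge2$. By induction on $j$, each coefficient of $\psi$ of order $j$ is a polynomial of degree at most $2j-1$ in the $r_\alpha$. Indeed, the term $\alpha$ involves only lower coefficients of $\psi$ and contributes degree at most $1+2(j-|\alpha'|)-\alpha_D$. Hence $\ell_a$ has degree at most $2|a|\le2dq$ in the $r_\alpha$, and $\mathcal G$ has degree at most $W$. This proves the claim.

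\paragraph{Step 2: one hard contour.}
We construct $g_0\in H$ with
\begin{equation}\label{eq:example}
\|g_0\|=1,\qquad g_0(0)=0,\qquad \Delta(g_0)\ge e^{-CW}.
\end{equation}
The construction is modelled on the key polynomials of valuation theory \citep{Mac}. Fix $2^{1/D}<\kappa<2^{1/d}$ and put $\eps_i=2^{-i-2}\exp(-\kappa^i)$. Define polynomials
\[
p_i=x_i\quad(1\le i\le D),\qquad p_{i+D}=x_D-\sum_{l\le i}\eps_l\,p_l^2\quad(i\ge1).
\]
By induction, $p_i(0)=0$, $\deg p_i\le2^{i/D}$ and $|p_i|_1\le2$. Let $L=d\log_2q$ and $F=p_{L+D}$, so that $\partial_DF(0)=1$. Since $\kappa>2^{1/D}$, \eqref{eq:poly} gives
\[
\|\chi F\|\le C+4\sum_{i\ge1}\eps_i\exp(Ci2^{i/D})\le C .
\]

Let $\bar p_i(x')$ be the restriction of $p_i$ to the graph $\{F=0\}$ near $0$. On this graph,
\begin{equation}\label{eq:rel}
\bar p_{i+d}=\sum_{l=i}^L\eps_l\,\bar p_l^{\,2}\qquad(1\le i\le L).
\end{equation}
Degrees double every $D$ steps. We now show that orders of vanishing on the graph double every $d$ steps.

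Put $w_i=2^{(i-1)/d}$ and give the monomial $x'^a$ the weight $\sum_{j\le d}a_jw_j$. Let $\mu_i$ be the least weight of a monomial occurring in any of $\bar p_i,\dots,\bar p_{L+d}$. We have $\mu_1\ge1$, and \eqref{eq:rel} gives $\mu_{i+d}\ge2\mu_i$ for $i\le L$. In particular $\mu_{d+1}\ge2>w_d$, so $\mu_j=w_j$ for $j\le d$. Since $w_{i+d}=2w_i$, it follows that $\mu_i\ge w_i$ for all $i\le L+d$.

The terms $l>i$ of \eqref{eq:rel} therefore contain only monomials of weight greater than $2w_i$. By induction, for $1\le j\le d$ and $j+ld\le L$,
\[
\bar p_{j+ld}=c_{j+ld}\,x_j^{2^l}+\text{terms of greater weight},
\]
where $c_1=\dots=c_d=1$ and $c_{i+d}=\eps_ic_i^2$. Taking logarithms gives
\[
\frac{\log(1/c_{i+d})}{w_{i+d}}=\frac{\log(1/c_i)}{w_i}+\frac{\log(1/\eps_i)}{2w_i}.
\]
The last terms are summable because $\kappa<2^{1/d}$. Hence $c_i\ge e^{-Cw_i}$.

For $a\in A$, let $P_a$ be the product of the $p_{j+ld}$ over the pairs $(j,l)$ such that $2^l$ occurs in the binary expansion of $a_j$. The indices involved are distinct and at most $L$. Thus $\deg P_a\le Cq^{d/D}$ and $|P_a|_1\le2^L=q^d$, and \eqref{eq:poly} gives $\|\chi P_a\|\le e^{Cq}$. The restriction of $\chi P_a$ to the graph is a multiple of $x'^a$ plus terms of greater weight. The multiplier is at least $\exp(-C\sum_{i\le L}w_i)\ge e^{-Cq}$.

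The coefficient of $x'^{a'}$ in this restriction is $\langle\ell_{a'},\chi P_a\rangle$. So the matrix of these inner products is triangular when $A$ is ordered by weight, and its determinant is at least $e^{-CqN}$. By the Cauchy--Schwarz and Hadamard inequalities for Gram determinants, the square of this determinant is at most $\mathcal G(\chi F)\prod_a\|\chi P_a\|^2$. Therefore $\Delta(\chi F)=\mathcal G(\chi F)\ge e^{-CW}$. By homogeneity, $g_0=\chi F/\|\chi F\|$ satisfies \eqref{eq:example}.

\paragraph{Step 3: transfer to the random contour.}
Write $f=\xi g_0+f^\perp$, where $\xi\sim N(0,1)$ is independent of $f^\perp$. Note that $f(0)=f^\perp(0)$. Given $f^\perp$, Step~1 shows that $\Delta(f)$ is a polynomial of degree $W$ in $\xi$ with leading coefficient $\Delta(g_0)$.

P\'olya's inequality states that the set of real points where a monic polynomial of degree $W$ has modulus at most $\eta^W$ has length at most $4\eta$ \citep[see][Chapter~5]{Ran}. Call a point $p$ \emph{bad} if $|\Delta(f(p+\cdot))|<\eta^W\Delta(g_0)$. P\'olya's inequality and stationarity give
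\[
\Pr\big(p\text{ is bad}\mid f(p)\big)\le2\eta .
\]

Fix an open segment $\Lambda\subset\X$ parallel to the last axis. By Bulinskaya's lemma, the zeros of $f-\tau$ on $\Lambda$ are almost surely simple. The bad set is open, so the number of bad zeros is at most
\[
\liminf_{\eps\to0}\frac1{2\eps}\int_\Lambda\mathbf 1\{|f(p)-\tau|<\eps,\ p\text{ bad}\}\,|\partial_Df(p)|\,dp .
\]
The variable $f(p)$ has a bounded density and is independent of $\partial_Df(p)$. By Fatou's lemma and the conditional Cauchy--Schwarz inequality, the expected number of bad zeros is at most $C\sqrt\eta$. The same argument works in every coordinate direction.

There are countably many rational segments, so w.h.p.\ a fixed finite family of them contains a crossing segment. Choose $\eta$ small in terms of $\delta$ and the size of this family, and recall that $|\nabla f|\le C$ on $\X$ w.h.p. After relabelling the coordinates, we obtain w.h.p.\ an interior point $p\in M$ with
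\begin{equation}\label{eq:gram}
\mathcal G(f(p+\cdot))\ge e^{-CqN}.
\end{equation}
The point $p$ belongs to an almost surely finite set that does not depend on $q$. So w.h.p.\ the map $\Phi(x')=\phi(p+(x',\psi(x')))$ is holomorphic and bounded by $C$ on a polydisc of radius $c$, and it sends the real points of this polydisc into $\phi(M)$. Translations are isometries of $H$, so \eqref{eq:gram} bounds the Gram determinant of the Taylor coefficients of $\Phi$ with indices in $A$. We again denote these by $\ell_a$.

\paragraph{Step 4: eigenvalues.}
Take any design with $\sup_M\sigma_n\le s$. Then $\|\Sigma^{1/2}\Phi\|$ is at most $s$ at the real points of the polydisc, and at most $C$ on all of it. Its logarithm is subharmonic in each variable. In a half-disc, the harmonic measure of the diameter tends to one near the centre. The two-constants theorem \citep[Chapter~4]{Ran}, applied in one variable at a time, therefore gives $\|\Sigma^{1/2}\Phi\|\le Cs^{1-\theta/4}$ on a smaller polydisc whose radius depends on $\theta$. Cauchy's estimates yield
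\[
\|\ell_a\|\le e^{Cq},\qquad\|\Sigma^{1/2}\ell_a\|\le e^{Cq}s^{1-\theta/4}\qquad(a\in A).
\]
The Gram matrix of the $\ell_a$ has all eigenvalues at most $e^{Cq}$. By \eqref{eq:gram}, at least $N/2$ of them are at least $e^{-Cq}$, for a larger $C$. The corresponding combinations of the $\ell_a$ span a subspace of dimension $N/2$ on which
\[
\langle g,\Sigma g\rangle\le e^{C_1q}s^{2-\theta/2}\|g\|^2 .
\]
By the min--max principle, $1+\lambda_{N/2}\ge e^{-C_1q}s^{-2+\theta/2}$. Let $q$ be the largest power of two with $e^{C_1q}\le s^{-\theta/4}$. For small $s$ we get $\lambda_{N/2}\ge s^{-2+\theta}$ and $N/2\ge c\log^d(1/s)$. \qed

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

\paragraph{Part (a).}
Under K1, Lemma~\ref{lem:bd}(c) gives $\sup_M\sigma_n\le C\eps$. By Theorem~\ref{thm:contour}, at least $c\log^d(1/\eps)$ eigenvalues exceed $1/\eps$. Hence $I_n\ge c\log^D(1/\eps)$.

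Under K2, let $N=\lfloor c_0R(\eps)\rfloor$. By Lemma~\ref{lem:bd}(b), there are $z_1,\dots,z_N\in\Gamma$ at mutual distances at least $r=cN^{-1/d}$. Let $v_j^0\ge v_j$ be their conditional variances in the absence of data. A smooth bump of height one and radius $r$ has squared norm at most $Cr^{-2\nu}$, so \eqref{eq:var} gives $v_j^0\ge cN^{-2\nu/d}$.

The product $\prod_jv_j/v_j^0$ is the determinant of the compression of $\Sigma$ to the span of the $\phi(z_j)$. By interlacing and $\Sigma\preceq1$, it is at least $\det\Sigma=e^{-2I_n}$. If $I_n\le N/4$, then at least half of the indices have $v_j\ge v_j^0/e$. Deleting the other points only increases these variances, so Lemma~\ref{lem:bd}(a) gives $\eps^2\ge cN^{-2\nu/d}\log N$. This is false when $c_0$ and $\eps$ are small enough. Hence $I_n>N/4$.

\paragraph{Part (b).}
It suffices to prove $I_n\le CG_n$. Indeed, squaring \eqref{eq:amb} and averaging over $t$ then gives $\LL^2\le b^2J_n\log n/n\le\eps_n^2$, and (a) gives $I_n\ge cR(\eps_n)\ge cG_n$.

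Suppose that a subspace $E\subset H$ of dimension at most $N$ satisfies
\begin{equation}\label{eq:sub}
\dist(\phi(x),E)\le\eps+\frac{|f(x)-\tau|}{\log n}\qquad(x\in\X).
\end{equation}
By Ky Fan's principle and the bound on $|f(x_t)-\tau|$ in \eqref{eq:amb},
\begin{equation}\label{eq:tail}
\sum_{j>N}\lambda_j\le\sigma^{-2}\sum_t\dist(\phi(x_t),E)^2\le Cn\eps^2+\frac{CI_n}{\log n}.
\end{equation}

\emph{Analytic kernels.} The gradient of $f$ does not vanish on $M$. So $M$ is covered by finitely many $d$-dimensional analytic charts on which the Taylor series of $\phi$ converges geometrically. The coefficients of order at most $C\log n$ span a space within distance $1/n$ of each point of $\phi(M)$. In the same way, $C(\log\log n)^D$ vectors span a space within distance $1/\log^2n$ of every $\partial_j\phi(x)$, $x\in\X$. Let $E$ be the sum of these two spaces, so that $\dim E\le C\log^dn$.

Integrate $\nabla\phi$ along the segment from $x$ to the nearest point of $M$. By Lemma~\ref{lem:bd}(c), this gives \eqref{eq:sub} with $\eps=1/n$. Therefore
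\[
2I_n\le C\log^dn\cdot\log(1+n/\sigma^2)+C+CI_n/\log n ,
\]
and the last term is absorbed into the left side.

\emph{Mat\'ern kernels.} We use the local estimate of \citet{WS}. On a cube of side $u$, interpolate on a scaled fixed grid $(y_i)$ with bounded Lagrange basis $(\Lambda_i)$, exactly for polynomials of degree less than an integer $l>\nu$. Taylor's theorem, applied to $e^{i\omega\cdot x}$, shows that on this cube
\[
\Big\|\phi(x)-\sum_i\Lambda_i(x)\phi(y_i)\Big\|^2\le C\int\min\{1,(u|\omega|)^{2l}\}\,|\omega|^{-2\nu-D}\,d\omega\le C_0^2u^{2\nu}.
\]
Fix $r\le n^{-c}$. Starting from $\X$, split a dyadic cube $Q$ of side $u$ whenever $u>r$ and $C_0u^\nu>\min_Q|f-\tau|/\log n$. The vectors $\phi(y_i)$ of the final cubes span a space $E(r)$ satisfying \eqref{eq:sub} with $\eps=C_0r^\nu$.

W.h.p.\ $f$ is $C$-Lipschitz, and then every split cube has $|f-\tau|\le C(u+u^\nu\log n)$ at its centre. Since $f(x)$ has a bounded density and $\nu>1$, the expected number of dyadic cubes of side $u>r$ with this property is at most
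\[
C\sum_{\text{dyadic }u\in(r,1]}u^{-d}(1+u^{\nu-1}\log n)\le Cr^{-d}.
\]
Take $r_i=2^in^{-1/(2\nu+d)}$ for $0\le i\le i_0=\lceil2\log_2\log n\rceil$. By Markov's inequality and a union bound, w.h.p.\ $\dim E(r_i)\le N_i:=\lceil C2^{-i/2}G_n\rceil$ for all these $i$. Then \eqref{eq:tail} gives
\[
t_i:=\sum_{j>N_i}\lambda_j\le C4^{\nu i}G_n+CI_n/\log n .
\]
Apply concavity on each block $N_{i+1}<j\le N_i$, together with $\log(1+x+y)\le\log(1+x)+y$. This yields
\begin{align*}
2I_n&\le N_{i_0}\log(1+n/\sigma^2)+\sum_{i<i_0}N_i\log(1+t_{i+1}/N_i)+t_0\\
&\le CG_n\sum_{i\ge0}(i+1)2^{-i/2}+\frac{C(i_0+1)}{\log n}\,I_n .
\end{align*}
The last term is again absorbed, so $I_n\le CG_n$. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

\paragraph{Part (a).}
We may assume $\LL\le c$. In this part only, let $m=\lfloor c_0m_n\rfloor$. Let $\mathsf T_l$ be the Chebyshev polynomials of $[0,1]$, and let $t_1,\dots,t_m$ be the zeros of $\mathsf T_m$. By discrete orthogonality, the Lagrange basis at these nodes satisfies, on $[0,1]$,
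\[
\Lambda_i(t)=\frac1m\Big(1+2\sum_{l=1}^{m-1}\mathsf T_l(t_i)\mathsf T_l(t)\Big),\qquad
\sum_i\Lambda_i(t)^2=\frac1m\Big(1+2\sum_{l=1}^{m-1}\mathsf T_l(t)^2\Big)\le2 .
\]
Also $|\Lambda_i|_1\le C^m$. Take the direction in Lemma~\ref{lem:bd}(b) to be the last one, and put $g_a(x)=\chi(x)\prod_{j\le d}\Lambda_{a_j}(x_j)$. Then $\sum_ag_a^2\le2^d$ on $\X$. If $c_0$ is small, \eqref{eq:poly} gives $\|g_a\|^2\le e^{Cm\log m}\le\sqrt n$.

The cube $B$ contains $N\ge cm^d$ of the nodes $(t_{a_1},\dots,t_{a_d})$. Choose a point $z_a\in\Gamma$ over each. The function $g_a$ is at least $1/2$ at $z_a$ and vanishes at the other chosen points. Since $\sum_a\|Tg_a\|^2\le2^dn/\sigma^2$, at least half of the chosen indices have $\|g_a\|^2+\|Tg_a\|^2\le Cn/N$. By \eqref{eq:var}, the corresponding points have conditional variances at least $cN/n$. Lemma~\ref{lem:bd}(a) gives $\LL^2\ge cN\log N/n$, which is the claim.

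\paragraph{Part (b).}
For the SE kernel, $\mathbb E(\partial^\alpha f(0))^2\le C^{|\alpha|}\alpha!$. So the Taylor polynomial of $f$ of degree $m=\lceil6m_n\rceil$ has expected uniform error on $\X$ at most $\sum_{j>m}C^j/\sqrt{j!}=o(1/n)$. Thus w.h.p.\ $f(x(u))$ is within $1/n$ of a trigonometric polynomial $P$ of degree at most $m$ in each variable.

The Fourier coefficients of $2F_{2m}-F_m$ equal one for $|j|\le m$ and vanish for $|j|\ge2m$. The grid integrates exactly all frequencies below $3m$. Hence $P(u)=\sum_aP(u_a)K(u-u_a)$. With distances taken on the torus, $|K(u)|\le C\prod_j(1+m|u_j|)^{-2}$, and so
\begin{equation}\label{eq:loc}
\sum_a|K(u-u_a)|\,(1+m|u-u_a|)^{3/4}\le C .
\end{equation}

Put $\zeta(u)=1+m|f(x(u))-\tau|$. W.h.p.\ all first-stage averages are accurate to $1/m$, and then $w_a\asymp\zeta(u_a)^{-3/2}$. Since $\mathbb E\,\zeta(u_a)^{-3/2}\le C/m$, we have $Z\le Cm^d$ w.h.p. Also $w_a\ge cm^{-3/2}$, so rounding is negligible and $n_a\ge cnm^{-d}\zeta(u_a)^{-3/2}$.

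Given $f$ and the first stage, $\bar y_a-f(x(u_a))$ is $N(0,\sigma^2/n_a)$. A union bound over the nodes shows that w.h.p.
\[
|\bar y_a-f(x(u_a))|\le C\eps\,\zeta(u_a)^{3/4}\quad\text{for all }a,\qquad\text{where }\eps=\sqrt{m^d\log m/n}.
\]
As $f$ is Lipschitz, $\zeta(u_a)\le C\zeta(u)(1+m|u-u_a|)$. Now \eqref{eq:loc} gives
\[
|\hat f(x)-f(x)|\le C\eps\,(1+m|f(x)-\tau|)\qquad(x\in\X).
\]
At a misclassified point, the left side is at least $|f(x)-\tau|$. Since $m\eps\to0$, we conclude that $\LL\le C\eps$.

\paragraph{Part (c).}
We may assume $\LL^2\le\log^Dn/n$, since otherwise the claim holds. Lemma~\ref{lem:bd}(c) then gives $\sup_M\sigma_n^2\le C\log^Dn/n$. Apply Theorem~\ref{thm:contour} with parameter $\theta/2$. It provides a subspace $V\subset H$ of dimension $N\ge c\log^dn$ on which $\|Tg\|^2\ge n^{1-\theta/2}\|g\|^2$.

Let $\bar x_t$ be a point of $\Gamma$ nearest to $x_t$, and put $Ug=(g(\bar x_t)/\sigma)_{t\le n}$. By Lemma~\ref{lem:bd}(c) and the hypothesis,
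\[
\|T-U\|^2\le C\sum_t|x_t-\bar x_t|^2\le C(n^{1-\theta}+n\LL^2)\le Cn^{1-\theta}.
\]
On $V$, both $\|g\|$ and $\|(T-U)g\|$ are therefore $o(1)\|Tg\|$. For large $n$ this gives
\begin{equation}\label{eq:TU}
\|g\|^2+\|Tg\|^2\le2\|Ug\|^2\qquad(g\in V).
\end{equation}

We now select points greedily, as in \citet{DR}. Suppose that $z_1,\dots,z_{j-1}$ have been chosen, with $j\le N/2$. The functions in $V$ that vanish at these points form a space of dimension $r\ge N/2$. Take a basis $g_1,\dots,g_r$ of this space for which the vectors $Ug_l$ are orthonormal. Then $\sum_t\sum_lg_l(\bar x_t)^2=\sigma^2r$, so some $z_j=\bar x_t$ has $\sum_lg_l(z_j)^2\ge\sigma^2N/(2n)$. A suitable combination $g$ of the $g_l$ has $\|Ug\|=1$ and $g(z_j)^2\ge\sigma^2N/(2n)$.

By \eqref{eq:var} and \eqref{eq:TU}, $v_j\ge\sigma^2N/(4n)$ for all $j\le N/2$. Lemma~\ref{lem:bd}(a) now gives
\[
\LL^2\ge\frac{cN\log N}{n}\ge\frac{c\,(\log n)^d\log\log n}{n},
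\]
as claimed. \qed

\end{document}
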